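# Generic Identification of Structural Periodic Vector Autoregressions from Seasonally Adjusted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural periodic vector autoregressions have been proposed for raw data because seasonal adjustment may remove information about the dynamics. We study how much is removed when each series is adjusted separately by an unknown rule. With at least three series, a generic periodic VAR (PVAR) of order $p$ is identified from the adjusted data among all PVARs of order at most $p$, up to season-specific units of measurement and one common shift of the calendar. For Gaussian PVARs this holds for every adjustment that loses no information about the individual series, even if it is nonlinear, two-sided and season-dependent. For linear adjustments that are nonsingular on a set of frequencies of positive measure, it holds without Gaussianity. With two series the result fails. For symmetric time-invariant filters with geometrically decaying weights that sum to one, three series generically identify the autoregressive coefficients, the innovation covariances and the filters exactly. For linear adjustments with geometrically decaying weights and i.i.d. shocks with four moments, we give a root-$N$ asymptotically normal estimator that does not model the filters.

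## 1 Introduction

Statistical agencies usually adjust macroeconomic series one at a time, and users rarely know the exact rule. Sims (1974) and Wallis (1974) showed that filters which differ across series distort dynamic relations. Ghysels, Granger and Siklos (1996) found that X-11 is not even linear. Doppelt (2021) argues that structural VAR results depend on the adjustment method, and Saad and Walker (2026) document substantial uncertainty in the adjustments themselves. More generally, filtering typically turns a VAR into a VARMA process, so that a finite-order VAR fitted to filtered data is misspecified; see Elvira (2026).

Dzikowski and Jentsch (2024) therefore avoid adjustment and fit structural periodic VARs (SPVARs) to raw data. They find season-dependent impulse responses that a structural VAR for adjusted data cannot show. Their comparison changes both the data and the model. It leaves open whether the information has been destroyed by the adjustment, or is still in the adjusted data and is missed by the time-invariant model. The answer matters whenever raw data are unavailable.

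In this paper, we answer this question for generic finite-order PVARs by computing the identified set. The adjustment of each series is treated as an unknown, infinite-dimensional nuisance parameter. It is either a nondegenerate linear filter or, if the PVAR is Gaussian, any measurable rule from whose output the series could be recovered. In a single series, such a rule can replace the true dynamics by those of any other stable autoregression. Nevertheless, we obtain the following results.

1. With three or more series, a generic PVAR($p$) is identified among PVARs of order at most $p$, up to season-specific units and one calendar shift (Theorems 3.1 and 3.2). These two ambiguities are themselves adjustments and cannot be avoided.
2. Three is the smallest such number. A bivariate PVAR cannot be distinguished from its time reversal (Theorem 3.3).
3. For a generic PVAR with at least three series and two seasons, no nondegenerate linear adjustment yields a stationary system. In the Gaussian case, no lossless adjustment yields a stationary Gaussian system (Corollary 3.1).
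4. For symmetric time-invariant filters of X-11 type, the two ambiguities disappear. With three or more series, this also holds generically in models that restrict coefficients to be constant across seasons (Theorem 4.1).
5. For linear adjustments, and under decay and moment conditions, the identified parameters can be estimated at the parametric rate (Theorem 5.1).

The closest earlier result on periodic models is that of del Barrio Castro and Osborn (2004), who show that periodicity in a univariate autoregression survives the linear X-11 filter. Coherence is known to be invariant under series-by-series linear filtering (Brillinger, 1981), and Barnett and Seth (2011) study the invariance of Granger causality. These results say that certain features are preserved, whereas we show that the preserved features determine the model. To our knowledge, this is new even for ordinary VARs.

Several of our tools have precedents. Coprimality arguments are central to blind channel identification, where the input is typically white and the channel has finite length (Tong, Xu and Kailath, 1994; Serpedin and Giannakis, 1998). Our reduction from nonlinear to linear adjustments iterates the Hermite expansion argument of Lancaster (1957) and Kolmogorov and Rozanov (1960). Han, Matthes and Shen (2026) use that expansion for finite-dimensional multi-view models; see also Lyu and Fu (2019) for a related identification problem. Studying a periodic band operator through its symbol and its behavior at zero and infinity follows van Moerbeke and Mumford (1979).

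Section 2 defines the model and the adjustments. Section 3 states the identification results, Section 4 turns to structural analysis, and Section 5 treats estimation. Section 6 concludes. The proofs of the theorems are in Appendices A–E.

## 2 Periodic Vector Autoregressions and Seasonal Adjustment

### 2.1 The PVAR and Its Precision Operator

Fix a period $S\ge1$ and an order $p\ge1$. Let $y_t\in\mathbb R^m$ satisfy

$$y_t=\nu(t)+\sum_{k=1}^pA_k(t)y_{t-k}+H_0(t)w_t,\qquad t\in\mathbb Z. \tag{1}$$

All coefficients are $S$-periodic, $w_t$ is white noise with identity covariance matrix, and $\Sigma(t)=H_0(t)H_0(t)'$ is nonsingular. Every PVAR in this paper is stable, meaning that its VAR representation for stacked years has no roots on or inside the unit circle, and $y$ is the causal solution. We write $y_i=(y_{i,t})_{t\in\mathbb Z}$ for the $i$-th series.

Let $T$ be the lag operator on scalar sequences, $(Tv)_t=v_{t-1}$. A *band operator* is a finite sum $B=\sum_kb_kT^k$, where each $b_k$ is an $S$-periodic sequence acting by multiplication. Its transpose is $B'=\sum_kT^{-k}b_k$.

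For $z\in\mathbb C^\times=\mathbb C\setminus\{0\}$, the *symbol* $B(z)$ is the $S\times S$ matrix of $B$ on the sequences with $v_{t-S}=zv_t$, in the coordinates $v_1,\dots,v_S$. Thus $T(z)$ has ones on its subdiagonal, $z$ in position $(1,S)$ and zeros elsewhere, and $T(z)^S=zI$. The symbol map is a ring isomorphism onto the $S\times S$ matrices of Laurent polynomials. If $B=\sum_{k=k_0}^{k_1}b_kT^k$, then

$$\det B(z)=\pm\Big(\prod_{s=1}^Sb_{k_0}(s)\Big)z^{k_0}+\dots\pm\Big(\prod_{s=1}^Sb_{k_1}(s)\Big)z^{k_1}. \tag{2}$$

Indeed, $\det T(z)=\pm z$, and the symbol of $BT^{-k_0}$ is a polynomial whose value at zero is triangular with diagonal $b_{k_0}$. Transposition gives the highest term.

The *precision operator* of (1) is the $m\times m$ array of band operators

$$G=\Big(I-\sum_kA_kT^k\Big)'\,\Sigma^{-1}\Big(I-\sum_kA_kT^k\Big),\qquad G_{il}=\sum_{k=-p}^pg_{il,k}T^k,\qquad G_{li}=G_{il}'.$$

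Let $\mathbf y_{i,n}=(y_{i,Sn+1},\dots,y_{i,Sn+S})'$, and stack these vectors over $i$ to get $\mathbf y_n$. Its spectral density is

$$f_y(z)=\sum_h\operatorname{Cov}(\mathbf y_{n+h},\mathbf y_n)z^h=G(z)^{-1},\qquad |z|=1.$$

Let $\mathcal G_p$ be the set of real arrays with $G_{li}=G_{il}'$, powers of $T$ between $-p$ and $p$, and $G(z)$ positive definite on the unit circle. It is an open subset of a real vector space. A Gaussian process with such a precision operator is Markov of order $p$, and its covariances determine $(A_k,\Sigma)$ by projection on the past. This gives the standard one-to-one correspondence between $\mathcal G_p$ and the stable parameters $(A_k,\Sigma)$ of order at most $p$.

### 2.2 Adjustment Procedures

An *adjustment* of $y$ is a process $x$ with

$$x_{i,t}=F_{i,t}(y_i),\qquad F_{i,t+S}(v)=F_{i,t}(T^{-S}v),$$

where the $F_{i,t}:\mathbb R^{\mathbb Z}\to\mathbb R$ are Borel functions. The rule may use the entire past and future of series $i$. It may differ across series and seasons, but it is the same in every year. We consider two settings.

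**Setting L (linear).** The centered $\mathbf x_i$ is obtained from the centered $\mathbf y_i$ by a filter with square-integrable $S\times S$ transfer function $K_i(z)$. Thus

$$f_x=Kf_yK^*,\qquad K=\operatorname{diag}(K_1,\dots,K_m).$$

The adjustment is *nondegenerate*: $\det K(z)\neq0$ on a subset of the unit circle of positive measure. We observe the autocovariances of $x$.

**Setting N (nonlinear).** The process $y$ is Gaussian. The adjustment is *lossless*: $\sigma(x_i)=\sigma(y_i)$ up to null sets for each $i$. We observe the law of $x$.

A time-invariant filter $h(T)$ has $\det K_i(z)=\prod_{u^S=z}h(u)$. Setting L therefore allows filters that remove the seasonal frequencies, or narrow bands around them. Setting N includes all linear filters with $\det K\ne0$ almost everywhere, followed by any injective Borel transformation of each path that commutes with $T^S$. Losslessness only says that someone who knew the rule and the seasonal means could invert the adjustment. The observer knows neither.

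In either setting, the *identified set* consists of the parameters $(\tilde A_k,\tilde\Sigma)$ of all PVARs of order at most $p$ that reproduce what is observed, with some intercepts and some adjustment allowed in that setting.

## 3 Identification of PVARs from Adjusted Data

Put $\Delta_{il}(z)=\det G_{il}(z)$. We also use formal series $\sum_{k\ge k_0}b_kT^k$ with periodic coefficients. Such a series is invertible if $b_{k_0}$ is nowhere zero.

**Assumption 3.1 (Regular Precision Operator).** Let $m\ge3$.

(i) Each $\Delta_{il}$ has $2p$ zeros in $\mathbb C^\times$, counted with multiplicity. By (2), this means that $g_{il,-p}$ and $g_{il,p}$ are nowhere zero. No two of the $m^2$ functions $\Delta_{il}$ share a zero.

(ii) There are no $z\in\mathbb C^\times$ and subspaces $V_1,V_2,V_3,W_1,W_2,W_3$ of $\mathbb C^S$, of a common dimension strictly between $0$ and $S$, such that $G_{il}(z)V_l\subset W_i$ for all $i,l\le3$.

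(iii) If $S\ge2$, define $R_j=G_{11}^{-1}G_{1j}G_{jj}^{-1}G_{j1}$ for $j=2,3$, and write

$$R_2=r+O(T),\qquad C:=R_2R_3-R_3R_2=\gamma T+O(T^2).$$

Then $r$ takes $S$ distinct values and $\gamma$ is nowhere zero.

Part (ii) excludes a decomposition of the system into smaller seasonal blocks. It is a stability condition of the kind studied by King (1994). For $S=1$, only part (i) is a restriction.

**Theorem 3.1 (Identified Set under Unknown Adjustment).** *Suppose Assumption 3.1 holds. In Setting L and in Setting N, the identified set consists exactly of the parameters*

$$\tilde A_k(s-\tau)=D(s)A_k(s)D(s-k)^{-1},\qquad \tilde\Sigma(s-\tau)=D(s)\Sigma(s)D(s), \tag{3}$$

*where $\tau\in\mathbb Z$ and $D(\cdot)$ is an $S$-periodic sequence of real nonsingular diagonal matrices. In particular, no PVAR of order less than $p$ is compatible with the adjusted data.*

The parameters (3) are those of the process $D(t+\tau)y_{t+\tau}$. Assumption 3.1 is imposed only on the true model, not on its competitors. The next result shows that it is generic.

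**Theorem 3.2 (Genericity).** *For all $m\ge3$, $p\ge1$ and $S\ge1$, Assumption 3.1 holds outside the zero set of a nonzero polynomial in the entries of the $A_k(s)$ and $\Sigma(s)^{-1}$. Hence it holds on an open dense set of stable parameters whose complement has Lebesgue measure zero.*

The mechanism is easiest to see for $S=1$. Linear filters multiply $G_{il}(z)$ by a row factor and a column factor, so the ratio $G_{il}G_{jk}/(G_{ik}G_{jl})$ is observable. Each of its zeros belongs to $G_{il}$ or to $G_{jk}$. A third series supplies a second choice of $(j,k)$ and so decides which. For $S\ge2$, this argument only gives the determinants $\Delta_{il}$, and the main work is to recover the noncommuting blocks themselves.

The third series cannot be dispensed with.

**Theorem 3.3 (Two Series Do Not Suffice).** *Let $m=2$. In both settings, the identified set contains the parameters of the time-reversed process $(y_{S+1-t})_{t\in\mathbb Z}$. Outside the zero set of a nonzero polynomial, these are not of the form (3).*

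The rigidity behind Theorem 3.1 also limits what an adjustment can achieve.

**Corollary 3.1 (Residual Seasonality).** *Let $S\ge2$ and suppose Assumption 3.1 holds. In Setting L, the vector process $x$ is not covariance stationary. In Setting N, it is not a stationary Gaussian process.*

In particular, the adjusted data follow no stable time-invariant Gaussian VAR of any order, even if the adjustment was designed with knowledge of the true model.

**Remark 3.1 (Scope).** Theorem 3.2 concerns the unrestricted PVAR($p$) family. Assumption 3.1 can fail throughout a subfamily. For example, part (ii) fails for a time-invariant VAR viewed as a PVAR with $S\ge2$. Ordinary VARs under time-invariant adjustments are covered by taking $S=1$, in which case (3) is a constant change of units. Models with restrictions across seasons are treated in Theorem 4.1.

## 4 Structural PVAR Analysis

### 4.1 Structural Impulse Responses

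Let $\Theta_k(s)$ be the matrix of responses of $y_{t+k}$ to $w_t$ when $t$ falls in season $s$.

**Corollary 4.1 (Impulse Responses).** *Suppose the conditions of Theorem 3.1 hold. Suppose also that $(A_k,\Sigma)$ determines $H_0(s)$ up to column signs through zero restrictions on entries of the $\Theta_k(s)$ that are the same in every season, as in a recursive scheme. Then every compatible structural model has*

$$\tilde\Theta_k(s-\tau)=D(s+k)\Theta_k(s)$$

*up to the signs of the shocks. The seasonal forecast error variance decompositions are identified up to the common shift $\tau$.*

Indeed, under (3), $\tilde H_0(s-\tau)$ is admissible for the competing model if and only if $D(s)^{-1}\tilde H_0(s-\tau)$ is admissible for the true one. All contributions to the forecast error variance of $y_{i,t}$ are multiplied by the same number $D_{ii}(t)^2$.

### 4.2 Exact Identification under Symmetric Filters

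Restrictions on cumulated responses are not invariant under season-specific units. They can be used if more is known about the type of adjustment. Call a filter $h(T)=\sum_kh_kT^k$ *standard* if its weights are real, satisfy $h_k=h_{-k}$, decay at least geometrically and sum to one. The symmetric linear X-11 filter and the identity are examples. Define the seasonal averages

$$\bar g_{il}(u)=\sum_{k=-p}^p\Big(\frac1S\sum_{s=1}^Sg_{il,k}(s)\Big)u^k.$$

**Theorem 4.1 (Exact Identification).** *Let $m\ge3$ and $x_i=h_i(T)y_i$ with unknown standard filters $h_i$. Suppose that each $\bar g_{il}$ has $2p$ zeros in $\mathbb C^\times$ and that no two share a zero. Then the autocovariances of $x$ determine all $A_k(s)$, $\Sigma(s)$ and $h_i$ among PVARs of order at most $p$ with standard filters.*

*The condition on the $\bar g_{il}$ holds for almost all parameters in any model that leaves the $\Sigma(s)$ free and imposes on the $A_k(s)$ only linear restrictions satisfied by all time-invariant coefficients.*

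Under these conditions, every structural scheme based on $(A_k,\Sigma)$ gives the same population responses from adjusted data as from raw data. This includes the full and in-average schemes of Dzikowski and Jentsch (2024). Their three-variable specification lets four autoregressive coefficients vary and holds the others constant, so it is a model of the stated kind.

## 5 Estimation and Asymptotic Inference

We observe $x_1,\dots,x_{SN}$ in Setting L. Call an array in $\mathcal G_p$ *normalized* if $g_{ii,0}(s)=1$ for all $i$ and $s$. Absorbing a change of units into the filters, we may take the true $G$ to be normalized. The identified set has finitely many normalized members. They differ by *relabelings*, that is, by transformations (3) with $D_{ii}(s)=\pm1$.

**Assumption 5.1 (Sampling).**

(i) The $w_t$ are i.i.d. with finite fourth moments.

(ii) The Fourier coefficients of each $K_i$ decay geometrically.

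(iii) The weight function $\omega\ge0$ on the unit circle is infinitely differentiable and not identically zero, and $\det K\ne0$ on its support.

(iv) The parameter space $\mathcal K$ is a compact set of normalized arrays that contains a neighborhood of $G$ among the normalized arrays.

If the filters are time-invariant and vanish only at seasonal frequencies, any smooth weight whose support avoids $z=1$ can be used.

Let $\hat\Gamma(h)$ be the mean-corrected sample autocovariances of $\mathbf x_n$, and put

$$\hat f(z)=\sum_{|h|\le b}\hat\Gamma(h)z^h,\qquad b=\lceil(\log N)^2\rceil.$$

For matrices $Q$ and $P$ with $m^2$ blocks of size $S\times S$, define, with the Frobenius norm,

$$\ell(Q,P)=\min\Big\{\sum_{i,l}\|M_iQ_{il}-P_{il}L_l\|^2:\ M_i,L_i\in\mathbb C^{S\times S},\ \sum_i\big(\|M_i\|^2+\|L_i\|^2\big)=1\Big\}.$$

This is the smallest eigenvalue of a Hermitian matrix of order $2mS^2$. It eliminates the unknown filters frequency by frequency, and resembles the cross-relation criterion of Xu et al. (1995). Let $\hat G$ minimize

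$$J_N(\tilde G)=\int_{|z|=1}\ell\big(\tilde G(z),\hat f(z)^{-1}\big)\,\omega(z)\,|dz|$$

over $\tilde G\in\mathcal K$. If $\hat f$ is singular somewhere on the support of $\omega$, define $\hat G$ arbitrarily.

**Theorem 5.1 (CLT with Unknown Filters).** *Under Assumptions 3.1 and 5.1, let $\hat G^\circ$ be a relabeling of $\hat G$ closest to $G$. Then $\sqrt N(\hat G^\circ-G)$ converges in distribution to a centered normal law.*

The parameters $(A_k,\Sigma)$ and the recursive impulse responses are smooth functions of $G$. By the delta method, their estimators in normalized units are also root-$N$ asymptotically normal.

## 6 Conclusion

For generic finite-order PVARs with at least three series, series-by-series adjustment of the kinds considered here leaves the dynamics identified, up to units and a calendar shift. The information is carried by the relations between the series. What a time-invariant structural VAR misses in adjusted data can therefore in principle be recovered.

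The results have limits. They rely on the finite autoregressive order, and the nonlinear case relies on Gaussianity. The adjustment is a fixed rule applied to a two-sided record, so end-of-sample filters and revisions are not modeled. The estimator covers only linear adjustments. We have not studied its finite-sample behavior, and we do not claim that adjusted data are as efficient as raw data.

## Appendix A. Proof of Theorem 3.1

Lemma A.1 reduces Setting N to a linear problem. Proposition A.1 solves that problem, using Lemmas A.2 and A.3.

### A.1 Reduction to Linear Filters

Let $\mathcal H_i$ be the closed linear span of the centered variables $y_{i,t}$, $t\in\mathbb Z$. Let $\mathcal H_{-i}$ be the corresponding span of all other series.

**Lemma A.1 (Gaussian Coordinates).** *Let $y$ be a Gaussian PVAR satisfying Assumption 3.1(i). Let $\tilde y$ be any $m$-variate Gaussian process on the same probability space with $\sigma(\tilde y_i)=\sigma(y_i)$ for all $i$, up to null sets. Then $\tilde{\mathcal H}_i=\mathcal H_i$ for all $i$.*

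The pair $(y,\tilde y)$ is not assumed to be jointly Gaussian.

*Proof.* Fix $i$. Let $P_i$ and $P_{-i}$ be the orthogonal projections onto $\mathcal H_i$ and $\mathcal H_{-i}$, and let $\Omega=P_iP_{-i}|_{\mathcal H_i}$. This operator is self-adjoint and nonnegative.

The eigenvalues of $f_y$ lie between two positive constants. Hence the elements of these spaces have unique square-summable coefficient sequences. Moreover, for some $\varepsilon>0$, we have $\|\xi-\eta\|^2\ge\varepsilon\|\xi\|^2$ for all $\xi\in\mathcal H_i$ and $\eta\in\mathcal H_{-i}$. Thus $\|\Omega\|\le c$ for some $c\in(0,1)$.

The operator $\Omega$ is injective. Suppose $\Omega\xi=0$, so that $\xi\perp\mathcal H_{-i}$, and let $\alpha$ be the coefficient sequence of $\xi$. Both $\alpha$ and the sequence $\beta=G^{-1}\alpha$ of covariances of $\xi$ with $y$ are supported on series $i$. For $l\ne i$, we get $G_{li}\beta_i=\alpha_l=0$. Since $\Delta_{li}\neq0$ almost everywhere on the circle, $\beta=0$ and $\xi=0$.

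We use two facts about a Gaussian Hilbert space $\mathcal H$ (Janson, 1997, Chapters 2 and 4). First, $L^2(\sigma(\mathcal H))$ is the orthogonal sum of the Wiener chaoses, and the $n$-th chaos is canonically the $n$-th symmetric tensor power of $\mathcal H$. Second, conditional expectation given a closed subspace with projection $P$ acts on the $n$-th chaos as $P^{\otimes n}$. Consequently the operator

$$\Xi\,\xi=E\big[\,E[\xi\mid y_l,\ l\ne i]\ \big|\ y_i\big]\qquad\text{on }L^2(\sigma(y_i))$$

acts on the $n$-th chaos as $\Omega^{\otimes n}$. The operator $\Xi$ depends only on the $\sigma$-fields, so it is the same for $y$ and $\tilde y$. Its norm on centered variables is at most $c$. Therefore $\|\tilde\Omega\|\le c$ as well.

Let $\mathcal H^{(k)}$ and $\mathcal E^{(k)}$ be the spectral subspaces of $\Omega$ and $\Xi$, respectively, for the interval $(c^k,1]$. Then $\mathcal H^{(1)}=\{0\}$, and we claim that

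$$\mathcal H^{(k+1)}=\mathcal H^{(k)}\oplus\Big(\mathcal E^{(k+1)}\cap L^2\big(\sigma(\mathcal H^{(k)})\big)^\perp\Big). \tag{A.1}$$

The space $\mathcal E^{(k+1)}$ is the sum of its chaos components. Those of degrees zero and one are the constants and $\mathcal H^{(k+1)}$. If a product of $n\ge2$ numbers in $[0,c]$ exceeds $c^{k+1}$, then every factor exceeds $c^k$. By the spectral theorem, the component of degree $n\ge2$ therefore lies in the $n$-th symmetric power of $\mathcal H^{(k)}$, and hence in $L^2(\sigma(\mathcal H^{(k)}))$. Finally, $\mathcal H^{(k+1)}\ominus\mathcal H^{(k)}$ is centered and independent of $\mathcal H^{(k)}$, so it is orthogonal to $L^2(\sigma(\mathcal H^{(k)}))$. This proves (A.1).

The same recursion holds for $\tilde y$, with the same spaces $\mathcal E^{(k)}$. By induction, $\tilde{\mathcal H}^{(k)}=\mathcal H^{(k)}$ for all $k$. As $\Omega$ is injective, the union of these spaces is dense in $\mathcal H_i$, so $\mathcal H_i\subset\tilde{\mathcal H}_i$. An element of $\tilde{\mathcal H}_i\ominus\mathcal H_i$ is independent of $\sigma(y_i)$ and measurable with respect to it, so it is zero. ∎

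### A.2 Two Algebraic Lemmas

**Lemma A.2 (Schur Property).** *Suppose Assumption 3.1(i) and (ii) hold, and fix $z\in\mathbb C^\times$. Let $S\times S$ matrices satisfy $M_iQ_{il}=G_{il}(z)L_l$ for all $i,l$. Assume one of the following:*

*(a) all $G_{il}(z)$ and all $Q_{ii}$ are invertible;*

*(b) $Q_{il}$ is invertible whenever $G_{il}(z)$ is.*

*Then the matrices $M_i,L_l$ are all zero or all invertible. If $Q=G(z)$, they all equal the same multiple of $I$.*

*Proof.* Let $V_l$ and $W_i$ be the ranges of $L_l$ and $M_i$. Then $G_{il}(z)V_l\subset W_i$, with equality if $Q_{il}$ is invertible. In case (a), $\dim V_l\le\dim W_i=\dim V_i$ for all $i,l$. In case (b), part (i) gives $\dim V_l=\dim W_i$ for all pairs except at most one. In both cases all $2m$ dimensions agree, and by part (ii) they equal $0$ or $S$. If $Q=G(z)$, subtract $cI$ from every $M_i$ and $L_l$, where $c$ is an eigenvalue of $L_1$, and apply case (b). ∎

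**Lemma A.3 (Cross Ratios).** *Let $m\ge3$, and let $\phi_{il}$ and $\tilde\phi_{il}$, $1\le i,l\le m$, be nonzero Laurent polynomials with exponents in $[-p,p]$. Suppose that each $\phi_{il}$ has $2p$ zeros in $\mathbb C^\times$, that no two of them share a zero, and that*

$$\tilde\phi_{il}\tilde\phi_{jk}\,\phi_{ik}\phi_{jl}=\phi_{il}\phi_{jk}\,\tilde\phi_{ik}\tilde\phi_{jl}\qquad\text{whenever } i\ne j,\ l\ne k.$$

*Then each $\tilde\phi_{il}$ is a constant multiple of $\phi_{il}$.*

*Proof.* By coprimality, $\phi_{il}\phi_{jk}$ divides $\tilde\phi_{il}\tilde\phi_{jk}$ in $\mathbb C[z,z^{-1}]$. The first product has $4p$ zeros and the second has at most $4p$. So they have the same zeros, and every $\tilde\phi_{il}$ has exactly $2p$.

Since $m\ge3$, there are two different admissible pairs $(j,k)$ and $(j',k')$ for each $(i,l)$. Thus $\tilde\phi_{il}$ divides the greatest common divisor of $\phi_{il}\phi_{jk}$ and $\phi_{il}\phi_{j'k'}$, which is $\phi_{il}$. Both $\tilde\phi_{il}$ and $\phi_{il}$ have extreme exponents $\pm p$, so their ratio is constant. ∎

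### A.3 Rigidity of the Precision Operator

**Proposition A.1.** *Let $G$ satisfy Assumption 3.1 and let $\tilde G\in\mathcal G_p$. Suppose that the linear system*

$$M_i\,\tilde G_{il}(z)=G_{il}(z)\,L_l,\qquad 1\le i,l\le m, \tag{A.2}$$

*has a nonzero solution $(M,L)$ for infinitely many $z\in\mathbb C^\times$. Then there are $\tau\in\mathbb Z$ and real, periodic, nowhere zero sequences $d_i$ such that $\tilde G_{il}=T^{-\tau}d_iG_{il}d_lT^\tau$ for all $i,l$.*

*Proof.* **Step 1: a solution by band operators with band inverses.** The maximal minors of the coefficient matrix of (A.2) are real Laurent polynomials with infinitely many zeros, so they vanish identically. Hence there is a nonzero solution over $\mathbb R(z)$. Clear denominators and divide by the greatest common divisor of all entries. This gives real band operators $M_i,L_l$ that solve (A.2) and whose symbols do not all vanish at any $z\in\mathbb C^\times$.

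At all but finitely many points of the unit circle, case (a) of Lemma A.2 applies. So $\det M_i$ and $\det L_l$ are not identically zero, and

$$\det\tilde G_{il}=\Delta_{il}\,\det L_l/\det M_i .$$

By Lemma A.3, $\det\tilde G_{il}$ is a nonzero constant multiple of $\Delta_{il}$. By (2), the coefficients $\tilde g_{il,\pm p}$ are then nowhere zero. Moreover, case (b) of Lemma A.2 now applies at every $z\in\mathbb C^\times$. Thus $\det M_i$ and $\det L_l$ have no zeros in $\mathbb C^\times$. They are monomials, and $M_i^{-1}$ and $L_l^{-1}$ are band operators.

**Step 2: the solution preserves the order of time.** Let $\Lambda_t$ be the space of all sequences that vanish before date $t$. Formal series in $T$ act on $\bigcup_t\Lambda_t$. Such a series maps $\Lambda_t$ onto $\Lambda_{t+k}$ for every $t$ if and only if its lowest term is $b_kT^k$ with $b_k$ nowhere zero. In particular,

$$G_{il}\Lambda_t=\tilde G_{il}\Lambda_t=\Lambda_{t-p}.$$

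We claim that, for some $\tau$ and all $i,l,t$,

$$L_l\Lambda_t=M_i\Lambda_t=\Lambda_{t+\tau}. \tag{A.3}$$

By (A.2), it suffices to prove this for $L_1$. If $S=1$, then $L_1$ is a monomial and the claim is immediate.

Let $S\ge2$, and form $\tilde R_j$ from $\tilde G$ as in Assumption 3.1(iii). Then $\tilde R_j\Lambda_t=\Lambda_t$, and (A.2) gives $R_jL_1=L_1\tilde R_j$. Hence $L_1\Lambda_t$ is invariant under $R_2$ and $R_3$, and so under $C=\gamma T+O(T^2)$.

Let $a(t)$ be the largest integer with $L_1\Lambda_t\subset\Lambda_{a(t)}$, and choose $v\in L_1\Lambda_t$ with $v_{a(t)}\neq0$. Since $\gamma$ is nowhere zero, the first nonzero entry of $C^jv$ is at date $a(t)+j$. Since $L_1^{-1}$ is a band operator, $L_1\Lambda_t$ contains $\Lambda_{t'}$ for large $t'$. This space and finitely many of the $C^jv$ span $\Lambda_{a(t)}$. Therefore $L_1\Lambda_t=\Lambda_{a(t)}$. As $\Lambda_{t+1}$ has codimension one in $\Lambda_t$, we get $a(t+1)=a(t)+1$. This proves (A.3).

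**Step 3: symmetry.** Transposing (A.2) and interchanging $i$ and $l$ gives

$$(L_i')^{-1}\tilde G_{il}=G_{il}(M_l')^{-1}.$$

Inserting $\tilde G_{il}=M_i^{-1}G_{il}L_l$ yields

$$(L_i')^{-1}M_i^{-1}\,G_{il}=G_{il}\,(M_l')^{-1}L_l^{-1}.$$

By the last statement of Lemma A.2, the symbol of $(M_l')^{-1}L_l^{-1}$ is a scalar Laurent polynomial that does not depend on $l$. It has no zeros in $\mathbb C^\times$, so it equals $cz^j$ with $c$ real and nonzero. Hence

$$M_l'=c^{-1}T^{-Sj}L_l^{-1}.$$

By (A.3), $M_l'$ maps $\Lambda_t$ onto $\Lambda_{t-\tau-Sj}$. So the highest term of $M_l$ has order $\tau+Sj$ and a nowhere zero coefficient. Again by (A.3), its lowest term has order $\tau$ and a nowhere zero coefficient. Since $\det M_l$ is a monomial, (2) forces $j=0$, and $M_l$ consists of a single term.

It follows that $L_l=d_lT^\tau$ with $d_l$ nowhere zero, and that $M_i^{-1}=cL_i'$. Thus $\tilde G_{il}=cL_i'G_{il}L_l$. Positive definiteness gives $c>0$, and we absorb $\sqrt c$ into the $d_i$. ∎

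### A.4 Completion of the Proof

Let $\tilde y$ be a PVAR of order at most $p$ that reproduces the observations, and let $\tilde G$ be its precision operator. We show that

$$\tilde G(z)=L(z)^*G(z)L(z) \tag{A.4}$$

on a set of positive measure, with $L=\operatorname{diag}(L_1,\dots,L_m)$ invertible.

In Setting L, we have $KG^{-1}K^*=\tilde K\tilde G^{-1}\tilde K^*$ almost everywhere. Where $K$ is invertible, so is $\tilde K$, and (A.4) holds with $L=K^{-1}\tilde K$.

In Setting N, let $\tilde x$ be a lossless adjustment of $\tilde y$ with the same law as $x$. There are Borel functions with $\tilde y_{i,s}=\psi_{i,s}(\tilde x_i)$ almost surely for $s=1,\dots,S$. By stationarity under $T^S$, we have $\tilde y_{i,Sn+s}=\psi_{i,s}(T^{-Sn}\tilde x_i)$. Apply these functions to $x$. This realizes $\tilde y$ on the probability space of $y$, with

$$\sigma(\tilde y_i)=\sigma(x_i)=\sigma(y_i)$$

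and with $(y,\tilde y)$ jointly stationary under $T^S$. By Lemma A.1, the centered entries of $\mathbf y_{i,0}$ lie in $\tilde{\mathcal H}_i$. By joint stationarity, the centered $\mathbf y_i$ is a linear filter of the centered $\tilde{\mathbf y}_i$, with transfer function $L_i$, say. Then $G^{-1}=L\tilde G^{-1}L^*$ almost everywhere, which gives (A.4).

Equation (A.4) is (A.2) with $M_i=(L_i^*)^{-1}$. By Proposition A.1, $\tilde G$ is the precision operator of $D(t+\tau)y_{t+\tau}$, where $D=\operatorname{diag}(1/d_i)$. This proves (3). The order of $\tilde y$ is $p$ because the $\tilde g_{il,p}$ do not vanish.

Conversely, suppose (3) holds. Shifting, rescaling and recentering each series of $\tilde y$ gives a process with the first two moments of $y$. Composing this invertible map with the true adjustment reproduces the observations in either setting. ∎

### A.5 Proof of Corollary 3.1

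Suppose $x$ is covariance stationary in Setting L. Then $x$ and $Tx$ have the same stacked spectral density, so $f_x(z)$ commutes with the unitary matrix $I_m\otimes T(z)$ almost everywhere. Choose such a $z$ with $K(z)$ invertible. Every block $(K_i^*)^{-1}G_{il}K_l^{-1}$ of $f_x(z)^{-1}$ then commutes with $T(z)$.

The matrix $T(z)$ has $S$ distinct eigenvalues, so each of its eigenvectors $v$ is an eigenvector of all these blocks. The lines $V_l=\mathbb CK_l^{-1}v$ and $W_i=\mathbb CK_i^*v$ contradict Assumption 3.1(ii).

In Setting N, suppose $x$ is stationary and Gaussian. By Lemma A.1, the centered $\mathbf x_i$ and $\mathbf y_i$ are linear filters of each other. So the adjustment is linear and nondegenerate, and the first case applies. ∎

## Appendix B. Proof of Theorem 3.2

Let $\mathcal V$ be the complex vector space of arrays with $G_{li}=G_{il}'$ and powers of $T$ between $-p$ and $p$. We show that each part of Assumption 3.1 holds outside a proper algebraic subset of $\mathcal V$. This suffices, because $G$ is a polynomial in $(A_k,\Sigma^{-1})$ and its range $\mathcal G_p$ is a nonempty open set of real points of $\mathcal V$.

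Throughout, $a$ is a periodic sequence with $S$ distinct nonzero values.

**Part (i).** The condition says that certain coefficients and resultants do not vanish, so one example suffices. Take time-invariant blocks $G_{il}=q_{il}(T)$ with $q_{li}(u)=q_{il}(1/u)$. Choose each $q_{il}$ with $2p$ positive zeros, in reciprocal pairs if $i=l$, such that all $2pm^2$ zeros are distinct. The zeros of $\Delta_{il}(z)=\prod_{u^S=z}q_{il}(u)$ are their $S$-th powers, which are again distinct.

**Part (iii).** The values of $r$ and $\gamma$ are rational functions on $\mathcal V$, so again one example suffices. With $E=T^{-p}+T^p$, take

$$G_{11}=G_{22}=G_{33}=E,\qquad G_{12}=T^{-p}a+T^p,\qquad G_{13}=E+T^{1-p}.$$

Then $R_2=a+O(T^2)$ and $R_3=1+cT+O(T^2)$, where $c=2$ if $p=1$ and $c=1$ otherwise. Hence $r=a$ and $\gamma(t)=c\,(a(t)-a(t-1))\ne0$.

**Part (ii).** We may assume $m=3$ and $S\ge2$. Let $Z\subset\mathcal V\times\mathbb C^\times$ be the set of pairs $(G,z)$ that admit subspaces as in (ii). It is algebraic, because Grassmannians are projective. We show that every fiber $Z_z\subset\mathcal V$ has codimension at least two.

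Fix $z$, and consider arrays with $G_{11}=G_{12}=G_{13}=1$ and $G_{22}=a$. The first row and column force all six subspaces to equal one subspace $V$. Invariance under $a$ forces $V$ to be spanned by coordinate vectors. Now complete the array in one of two ways:

- $G_{23}=T$ and $G_{33}=0$;
- $G_{23}=0$ and $G_{33}=\beta T+T^{-1}\beta$, with $\beta$ periodic and such that all entries of $G_{33}(z)$ in positions $(s,s-1)$, taken modulo $S$, are nonzero.

In the second case, $\beta=1$ works for $S\ge3$. For $S=2$, the two entries are $\beta(1)z^{\pm1}+\beta(2)$, so $\beta(1)=0$ and $\beta(2)=1$ works. In both cases, if $V$ contains a coordinate vector, it contains the cyclically next one. Thus $V$ is $\{0\}$ or $\mathbb C^S$. Permuting the indices $1,2,3$, we conclude that for each of the six blocks $G_{il}$, $i\le l$, there is an array outside $Z_z$ in which that block is zero.

In particular $Z_z\ne\mathcal V$. Suppose that $Z_z$ has an irreducible component $\{\varphi=0\}$ of codimension one. The connected group $(\mathbb C^\times)^6$ acts by scaling the six blocks together with their transposes. It preserves $Z_z$, and hence each component. So the irreducible polynomial $\varphi$ is homogeneous in each block. It has positive degree in some block, and therefore vanishes whenever that block is zero. This contradicts the previous paragraph.

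All fibers thus have dimension at most $\dim\mathcal V-2$, and $\dim Z\le\dim\mathcal V-1$. The projection of $Z$ to $\mathcal V$ lies in a proper algebraic subset. ∎

## Appendix C. Proof of Theorem 3.3

The precision operator of the reversed process is obtained by reflecting the time index. It belongs to $\mathcal G_p$, so it defines a stable PVAR of order at most $p$. Write $f=f_y$, and let $\Pi$ reverse the order of the seasons within each series. The reversed process has spectral density $\Pi\overline{f(z)}\Pi$.

On the upper half circle, choose a measurable singular value decomposition

$$f_{11}^{-1/2}f_{12}f_{22}^{-1/2}=U_1\,\varrho\,U_2^*,$$

with $\varrho$ real and diagonal. Put

$$L_i=\bar f_{ii}^{\,1/2}\,\bar U_iU_i^*\,f_{ii}^{-1/2},\qquad i=1,2,$$

and extend by $L_i(\bar z)=\overline{L_i(z)}$. Then $L_if_{il}L_l^*=\bar f_{il}$ for all $i,l\le2$. Thus $\Pi L$ is a real series-by-series filter, bounded and with bounded inverse, that turns $f$ into the spectral density of the reversed process. Composing its inverse with the true adjustment, and restoring the means, shows that the reversed process belongs to the identified set in both settings.

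Now consider

$$\kappa=\prod_{s=1}^Sg_{12,p}(s)\Big/\prod_{s=1}^Sg_{12,-p}(s).$$

The transformations (3) leave $\kappa$ unchanged, whereas time reversal replaces it by $1/\kappa$. The $2S$ coefficients in this ratio are free coordinates on $\mathcal G_p$. Outside the zero set of a nonzero polynomial, $\kappa$ is therefore finite, nonzero and different from $\pm1$. ∎

## Appendix D. Proof of Theorem 4.1

Let $(\tilde G,\tilde h)$ give the same autocovariances. The functions $h_i$ and $\tilde h_i$ are analytic on an annulus around the unit circle, real on the circle, and equal to one at $u=1$. Put $k_i=\tilde h_i/h_i$. Then (A.4) holds with $L_i(z)=k_i(T(z))$ at all but finitely many points of the circle.

For $|u|=1$, the unit vector $v_u=S^{-1/2}(u^{-1},\dots,u^{-S})'$ satisfies

$$T(u^S)v_u=uv_u,\qquad v_u^*G_{il}(u^S)v_u=\bar g_{il}(u).$$

By (A.4), the seasonal averages of $\tilde G$ are therefore $k_ik_l\bar g_{il}$. They are nonzero Laurent polynomials with exponents in $[-p,p]$, and they satisfy the identity in Lemma A.3. Hence $k_i^2$ is constant. Since $k_i$ is meromorphic on the annulus and $k_i(1)=1$, we get $k_i\equiv1$. So $\tilde h_i=h_i$ and $\tilde G=G$.

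The condition on the $\bar g_{il}$ is the nonvanishing of a polynomial in the free autoregressive parameters and the $\Sigma(s)^{-1}$. The restricted model contains all stable time-invariant VAR($p$) processes. For these, the condition is Assumption 3.1(i) with $S=1$, which holds generically by Theorem 3.2. So the polynomial is not identically zero on the restricted model. ∎

## Appendix E. Proof of Theorem 5.1

We need an infinitesimal version of Proposition A.1.

**Lemma E.1 (Infinitesimal Rigidity).** *Let $G$ satisfy Assumption 3.1. Let $\dot G$ be an array with $\dot G_{li}=\dot G_{il}'$ and powers of $T$ between $-p$ and $p$. Suppose that*

$$\dot G_{il}(z)=Y_iG_{il}(z)+G_{il}(z)X_l,\qquad 1\le i,l\le m, \tag{E.1}$$

*is solvable for infinitely many $z$. Then $\dot G_{il}=\delta_iG_{il}+G_{il}\delta_l$ for some periodic sequences $\delta_i$.*

*Proof.* The coefficient matrix and the augmented matrix of (E.1) have their generic ranks at all but finitely many $z$. So there is a rational solution. We may subtract any scalar rational function from all $X_l$ if we add it to all $Y_i$.

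Suppose the solution has a pole of order $n$ at $z_0\in\mathbb C^\times$. Its leading coefficients solve the homogeneous system at $z_0$. By Lemma A.2, they are $cI$ for the $X_l$ and $-cI$ for the $Y_i$. Subtracting $c(z-z_0)^{-n}$ lowers the order of the pole and creates no other pole in $\mathbb C^\times$. We may therefore take all $X_l,Y_i$ to be band operators.

Suppose that $X_1$ has lowest term $\xi T^k$ with $k<0$. We claim that this term is a constant multiple of a power of $T^S$. This is trivial for $S=1$. For $S\ge2$, the product rule and (E.1) show that the derivatives of $R_2$ and $C$ in the direction $\dot G$ are $R_2X_1-X_1R_2$ and $CX_1-X_1C$. Since $\dot G$ has no powers below $T^{-p}$, the first derivative has only nonnegative powers of $T$, and the second has only positive powers. Their coefficients of $T^k$ and $T^{k+1}$, respectively, give

$$\xi(t)\big(r(t)-r(t-k)\big)=0,\qquad \gamma(t)\xi(t-1)=\xi(t)\gamma(t-k).$$

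By the second equation, $\xi$ is nowhere zero. By the first, $S$ divides $k$. The second then shows that $\xi$ is constant, as claimed.

Subtracting such scalar terms repeatedly, we may assume that $X_1$ has no negative powers. The same then holds for

$$Y_i=(\dot G_{i1}-G_{i1}X_1)G_{i1}^{-1},\qquad X_l=G_{1l}^{-1}(\dot G_{1l}-Y_1G_{1l}).$$

By transposition, replacing $(Y_i,X_l)$ with $(X_i',Y_l')$ gives another solution of (E.1). Applying Lemma A.2 to the difference yields a scalar Laurent polynomial $c$ with

$$X_l-Y_l'=c(T^S),\qquad X_i'-Y_i=c(T^S).$$

Hence $c(z)=c(1/z)$. Write $c(z)=c_0+c_+(z)+c_+(1/z)$, where $c_+$ has only positive powers. Since $X_l$ has no negative powers and $Y_l'$ has no positive powers, there are periodic sequences $\delta_l$ with

$$X_l=\delta_l+\tfrac12c_0+c_+(T^S),\qquad Y_l=\delta_l-\tfrac12c_0-c_+(T^S).$$

Substitution in (E.1) completes the proof. ∎

We now prove the theorem. The linearization follows the usual treatment of functionals of spectral estimates; see Taniguchi and Kakizawa (2000).

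**Step 1: sample moments.** The centered $\mathbf x_n$ is a linear process with geometrically decaying coefficients and i.i.d. innovations with finite fourth moments. For such a process, $E\|\hat\Gamma(h)-\Gamma(h)\|^2=O(1/N)$ uniformly in $|h|<N$. Moreover, any finite collection of the $\sqrt N(\hat\Gamma(h)-\Gamma(h))$ has a centered joint normal limit (Hannan, 1970, Chapter IV). The autocovariances beyond lag $b$ contribute $o(1/N)$ to $f_x$. Hence

$$\sup_{|z|=1}\|\hat f(z)-f_x(z)\|=O_p(b/\sqrt N). \tag{E.2}$$

**Step 2: consistency.** On the support of $\omega$, put $P=f_x^{-1}$, so that $P_{il}=(K_i^*)^{-1}G_{il}K_l^{-1}$. Let $J$ be the criterion with $P$ in place of $\hat f^{-1}$. By (E.2) and continuity of $\ell$, $J_N\to J$ in probability, uniformly on $\mathcal K$.

The substitution $(M_i,L_l)\mapsto(K_i^*M_i,K_l^{-1}L_l)$ turns the system $M_i\tilde G_{il}=P_{il}L_l$ into (A.2). By Proposition A.1, the continuous function $J$ vanishes only at relabelings of $G$, and $J(G)=0$. Thus $\hat G^\circ\to G$ in probability.

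A relabeling conjugates $\tilde G(z)$ by a block diagonal unitary matrix, which leaves $\ell$ unchanged. So with probability tending to one, $\hat G^\circ$ is itself an interior minimizer of $J_N$.

**Step 3: the Hessian.** For $z$ in the support of $\omega$, consider the linear map

$$\mathcal L_z:(M,L)\mapsto\big(M_iG_{il}(z)-P_{il}(z)L_l\big)_{i,l}.$$

By Lemma A.2, its kernel is the line spanned by $M_i=(K_i^*)^{-1}$, $L_l=K_l$. The eigenvalue defining $\ell$ is therefore simple at $(G(z),P(z))$. So $\ell$ is smooth near the compact set of these points. It attains its minimum value zero there, and its gradient vanishes there.

Let $(M^0,L^0)$ be a unit vector in the kernel. Second-order perturbation of a simple eigenvalue gives

$$\ell\big(G(z)+\varepsilon\dot G(z),P(z)\big)=\varepsilon^2\operatorname{dist}^2\big((M_i^0\dot G_{il}(z))_{i,l},\ \operatorname{range}\mathcal L_z\big)+O(\varepsilon^3).$$

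Let $\mathcal I$ be the Hessian of $J$ at $G$ within the normalized arrays. If $\mathcal I$ vanishes in a direction $\dot G$, the distance is zero wherever $\omega>0$. Multiplying block row $i$ by $(M_i^0)^{-1}$ shows that (E.1) is solvable at these points. By Lemma E.1, $\dot G_{il}=\delta_iG_{il}+G_{il}\delta_l$. The normalization requires $0=\dot g_{ii,0}=2\delta_i$, so $\dot G=0$. Hence $\mathcal I$ is positive definite.

**Step 4: the limit law.** The first-order condition gives

$$0=\nabla J_N(G)+(\mathcal I+o_p(1))(\hat G^\circ-G).$$

Expand $\nabla J_N(G)$ in $\hat f-f_x$. The constant term vanishes by Step 3, and by (E.2) the quadratic remainder is $O_p(b^2/N)=o_p(N^{-1/2})$. The linear term integrates $\hat f-f_x$ against an infinitely differentiable function on the circle, whose Fourier coefficients are absolutely summable. Thus there are linear maps $\Psi_h$ with $\sum_h\|\Psi_h\|<\infty$ and

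$$\sqrt N\,\nabla J_N(G)=\sum_{|h|\le b}\Psi_h\big[\sqrt N(\hat\Gamma(h)-\Gamma(h))\big]+o_p(1).$$

By Step 1, the sum over $|h|\le q$ has a centered normal limit for each fixed $q$. The remaining terms have $L^2$ norm at most a constant times $\sum_{|h|>q}\|\Psi_h\|$, uniformly in $N$. The same bound shows that the limiting covariance matrices converge as $q\to\infty$. By the approximation theorem for convergence in distribution (Brockwell and Davis, 1991, Proposition 6.3.9), $\sqrt N\,\nabla J_N(G)$ has a centered normal limit. Multiplying by $-\mathcal I^{-1}$ completes the proof. ∎
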